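# The exact cost of nested inexact proximal methods with warm restart

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a proximity operator has no closed form, it is commonly approximated by running FISTA on the dual problem, starting from the previous dual vector, until the duality gap falls below a tolerance of order $k^{-2q}$. We determine the worst-case cost of the resulting two-loops algorithm. With an accelerated outer loop we find the exact complexity exponent for every $q>1/2$. Its smallest value is $3/2$, against the known bound $2$, and the warm restart does not lower it. With a non accelerated outer loop, on strongly convex problems, there is a sharp threshold. For $q\le 1/2$ and a large enough tolerance constant, every inner loop stops after one step. For $q>1/2$, $N$ outer iterations can require order $N^{1+4q/3}$ inner ones.

## 1 Introduction

Many problems in imaging and learning ask for a minimizer of

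$$F(x)=f(x)+\omega(Bx),\qquad x\in\mathbb R^d,$$

with $f$ convex and smooth, $B$ linear, and $\omega$ the support function of a compact convex set $K$. After a rescaling we assume that $\nabla f$ is 1-Lipschitz and $\|B\|=1$. Let $t_0=1$, $t_{j+1}=(1+\sqrt{1+4t_j^2})/2$ and $\beta_j=(t_{j-1}-1)/t_j$. From $y_0=x_0$, inexact FISTA [1, 12, 13] computes

$$c_k=y_k-\nabla f(y_k),\qquad x_{k+1}=c_k-B^Tv_{k+1},\qquad y_{k+1}=x_{k+1}+\beta_{k+1}(x_{k+1}-x_k).\tag{1}$$

Inexact ISTA takes $y_{k+1}=x_{k+1}$ instead. The vector $v_{k+1}$ approximately minimizes $\Psi_c(v)=\frac12\|B^Tv-c\|^2$ on $K$, for the *centre* $c=c_k$. It is produced by the inner FISTA loop

$$v^j=P_K\big(\hat v^{j-1}+B(c-B^T\hat v^{j-1})\big),\qquad \hat v^j=v^j+\beta_j(v^j-v^{j-1}),\qquad \hat v^0=v^0,\tag{2}$$

which is monitored through the duality gap

$$G_c(v)=\omega(Bz)-\langle v,Bz\rangle=\max_{u\in K}\langle Bz,u-v\rangle,\qquad z=c-B^Tv.$$

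Villa, Salzo, Baldassarre and Verri [12, 13] bound the total number of iterations needed for accuracy $\epsilon$ by $O(\epsilon^{-2-\delta})$, for any $\delta>0$. Their bound ignores how (2) is initialized. Their experiments use the *warm restart* $v^0=v_k$, and they report large savings from it. We ask what the algorithm they actually run costs in the worst case, and when the warm restart is guaranteed to save anything.

Later work treats neighbouring situations. Machart, Anthoine and Baldassarre [8] optimize an upper bound over prescribed inner iteration counts. Chen and Loris [2] prove convergence of a warm-started scheme with inner loops of fixed length. Li and Wang [6] obtain $O(\epsilon^{-1/2}\log(1/\epsilon))$ for polyhedral $K$, with a constant that depends on the growth of the dual function. Devolder, Glineur and Nesterov [3] show that acceleration accumulates errors when an adversary chooses them. In (1)–(2) the errors and the starting points are produced by the algorithm itself, so a lower bound has to control the whole coupled run.

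In Section 2 we improve the bound on the length of an inner loop, and show that a constant fraction of the loops of one warm-started run can attain it. In Section 3 we deduce the exact global complexity. In Section 4 we locate the accuracy rate at which the inner loop of ISTA disappears. The proofs are collected in the appendices.

## 2 Length of the inner loops

We first fix the stopping rule and the class of problems.

**Definition 1.** *Let $C,q>0$, $\epsilon_k=C/(k+1)^q$ and $\delta_k=\epsilon_k^2/2$. At outer iteration $k$, loop (2) is run with $c=c_k$ and $v^0=v_k$. Its* length *$n_k$ is the first $j\ge1$ with $G_{c_k}(v^j)\le\delta_k$, and $v_{k+1}=v^{n_k}$. We put $I(N)=n_0+\dots+n_N$.*

*The class $\mathcal P$ consists of the problems, in any dimension, with $\operatorname{diam}K\le1$, $v_0=0\in K$ and $\operatorname{dist}(x_0,\operatorname{argmin}F)\le1$. Those with $\mu$-strongly convex $f$ form $\mathcal P_\mu$.*

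This is the test of [12, Proposition 1]. Constants hidden in asymptotic notation depend only on $q$ and $C$.

**Theorem 1.** *Let $D=\operatorname{diam}K>0$. For every centre $c$ and every $v^0\in K$,*

$$\min_{1\le j\le n}G_c(v^j)\le \sqrt{12}\,D^2\,n^{-3/2}.$$

*Hence $n_k\le\lceil4(D/\epsilon_k)^{4/3}\rceil$, and $I(N)=O(N^{1+4q/3})$ on $\mathcal P$.*

In [12] an inner algorithm is described by an exponent $p$ such that $n_k=O(\epsilon_k^{-2/p})$, and the bound for dual FISTA corresponds to $p=1$. Theorem 1 gives $p=3/2$ for the same algorithm. Its proof keeps a residual term in the usual telescoping sum, an idea known from estimates of gradient norms [9, 5]. The sharp gradient rate of the unconstrained method is studied in [4].

### 2.1 The effect of the warm restart

Theorem 1 makes no use of the starting point. Since consecutive centres are close, one may expect a warm-started run to be much cheaper on average over $k$. Our main result shows that this can fail.

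**Theorem 2.** *Let $q>1/2$ and $C>0$. There is $\varkappa>0$ such that, for every large $N$ and for each of FISTA and ISTA as the outer method, some problem in $\mathcal P$ satisfies*

$$I(N)\ge\varkappa N^{1+4q/3}.$$

*In this problem $K$ is a polytope and $B^TB$ is the identity. Moreover:*

*a) for ISTA, the problem belongs to $\mathcal P_{1/100}$;*

*b) for FISTA, $F(x_{N+1})-\min F\ge\varkappa N^{1-2q}$, and $F(x_k)-\min F\ge\varkappa N^{-2}$ for all $k\le N+1$.*

The stopping test itself sustains the expensive behaviour. During short loops one dual coordinate is nearly frozen, and it pushes the primal iterate away until the test fails. The long loop that follows leaves this coordinate with the opposite sign, and the cycle repeats. A second block of coordinates makes each long loop as long as Theorem 1 allows. A third converts the oscillation into outer momentum, which gives b).

## 3 Exact global iteration complexity

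Let the outer method be FISTA. For a given problem, count the inner iterations performed up to the first index from which $F(x_k)-\min F\le\epsilon$ holds permanently. Let $\mathcal C(\epsilon)$ be the supremum of this count over $\mathcal P$. Since $n_k\ge1$, including the outer iterations does not change its order.

**Theorem 3.** *As $\epsilon\to0$,*

$$\mathcal C(\epsilon)=\begin{cases}\Theta\big(\epsilon^{-\frac{4q+3}{6q-3}}\big)&\text{if }1/2<q<3/2,\\[2pt] \Theta\big(\epsilon^{-\frac{4q+3}{6}}\big)&\text{if }q>3/2.\end{cases}$$

*For $q=3/2$, $\mathcal C(\epsilon)$ lies between constant multiples of $\epsilon^{-3/2}$ and $(\epsilon^{-1}\log(1/\epsilon))^{3/2}$.*

Thus formula (4) of [12] holds with $p=3/2$, and with this value it is exact, warm restart included. The best accuracy rate is $q=3/2$, and the best exponent is $3/2$.

It follows that, for every $q>1/2$, the nested scheme needs more products with $B$ in the worst case than the $O(1/\epsilon)$ that suffice for smoothing [10]. Since our examples are polyhedral, it also follows that a bound like that of [6] cannot hold for this scheme uniformly over polytopes.

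As usual in worst-case analysis, the examples and their dimension depend on $\epsilon$. For $q\ge3/2$, Theorem 2 b) gives the same lower bound for the first time that accuracy $\epsilon$ is reached. For $q<3/2$ the lower bound concerns the last iterate, as does the rate in [12].

## 4 A threshold for the non accelerated method

Table 1 of [12] contains a pattern that is not discussed there. FISTA with $q=1.3$ averages between 13 and 53 inner iterations per outer one. For ISTA with $q=0.1$ the two counts coincide, and for ISTA with $q=0.5$ they differ by exactly 610 at all three precisions. In these two runs the inner loop has shrunk to one step, and the scheme has become the primal-dual iteration of Loris and Verhoeven [7]. For strongly convex problems we can say exactly which accuracy rates guarantee this.

**Theorem 4.** *Let the outer method be ISTA, $0<\mu\le1$ and $C\ge6/\sqrt\mu$.*

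*a) If $q\le1/2$, then $n_k=1$ for every $k$ and every problem in $\mathcal P_\mu$.*

*b) If $q>1/2$ and $\mu\le1/100$, then $\sup_{\mathcal P_\mu}I(N)=\Theta(N^{1+4q/3})$.*

The growth exponent of the cost therefore jumps from $1$ to $5/3$ as $q$ crosses $1/2$. The theorem agrees with the table, although we do not claim that its hypotheses hold in those experiments.

## Appendix A. Proofs of Theorems 1 and 3

We have $t_j^2-t_j=t_{j-1}^2$ and $t_j-t_{j-1}=t_j/(t_j+t_{j-1})\in[1/2,2/3]$. In particular $t_j\ge(j+2)/2$ and $1-\beta_j\le4/j$. The next lemma is the argument of [1] with an error term.

**Lemma 1.** *Let $h$ be convex with minimizer $x^*$, and let $y_0=x_0$ and $y_j=x_j+\beta_j(x_j-x_{j-1})$. Suppose that, for some real numbers $\eta_j$ and all $u$,*

$$h(x_{j+1})+\tfrac12\|u-x_{j+1}\|^2\le h(u)+\tfrac12\|u-y_j\|^2+\eta_j .$$

*Then $t_{n-1}^2(h(x_n)-h(x^*))\le\frac12\|x_0-x^*\|^2+\sum_{j<n}t_j^2\eta_j$.*

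*Proof.* Take $u=(1-1/t_j)x_j+x^*/t_j$, use convexity and multiply by $t_j^2$. The inequalities telescope, because $t_jy_j-(t_j-1)x_j=t_{j-1}x_j-(t_{j-1}-1)x_{j-1}$. ∎

*Proof of Theorem 1.* Put $J=\mathrm{Id}-BB^T$, so that $0\preceq J\preceq\mathrm{Id}$. Let $\|r\|_J^2=\langle Jr,r\rangle$, $r=v^j-\hat v^{j-1}$ and $z=c-B^Tv^j$. With $N_K$ the normal cone, (2) says that

$$Bz-Jr\in N_K(v^j),\qquad\text{hence}\qquad G_c(v^j)\le D\|Jr\|\le D\|r\|_J.\tag{3}$$

Expanding the quadratic $\Psi_c$ at $v^j$ and using (3), we get for $u\in K$

$$\Psi_c(u)-\Psi_c(v^j)\ge-\langle Jr,u-v^j\rangle+\tfrac12\|B^T(u-v^j)\|^2\ge-\langle r,u-v^j\rangle-\tfrac12\|B^Tr\|^2 .$$

The last expression equals $\frac12\|u-v^j\|^2-\frac12\|u-\hat v^{j-1}\|^2+\frac12\|r\|_J^2$. So Lemma 1 applies to $\Psi_c$ restricted to $K$, with $\eta_{j-1}=-G_c(v^j)^2/(2D^2)$. It gives $\sum_{j=1}^n t_{j-1}^2G_c(v^j)^2\le D^4$. Since $\sum_{j=1}^n t_{j-1}^2\ge n^3/12$, the theorem follows. ∎

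*Proof of Theorem 3.* By the test, $B^Tv_{k+1}$ is a $\delta_k$-subgradient of $\omega\circ B$ at $x_{k+1}$. Together with the descent lemma for $f$, this gives the hypothesis of Lemma 1 with $h=F$ and $\eta_k=\delta_k$. We recover the rate of [12, 13], uniformly on $\mathcal P$:

$$F(x_N)-\min F=O(N^{-\varrho}),\qquad\varrho=\min\{2,2q-1\},$$

with an extra factor $\log N$ if $q=3/2$. Theorem 1 now gives the upper bounds. For the lower bounds, apply Theorem 2 with the largest $N$ such that $\varkappa N^{-\varrho}>\epsilon$. ∎

## Appendix B. Proof of Theorem 2

We prescribe $K$ and the centres, compute the resulting run, and construct $f$ last. Set

$$L=\lfloor N/2\rfloor,\qquad H=\epsilon_N/15,\qquad \zeta=H/20,\qquad M=250\,\delta_L,\qquad n=\lfloor\kappa M^{-2/3}\rfloor,$$

where $\kappa>0$ is a small absolute constant. Then $M\asymp H^2\asymp N^{-2q}$ and $n\asymp N^{4q/3}$. Since $q>1/2$,

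$$(N+n)H^2\to0,\qquad nH\to\infty.\tag{4}$$

All estimates are for $N\to\infty$, uniformly in the other indices. Inequalities between vectors are coordinatewise.

The set $K$ will be a product, and in each factor $B^T$ retains some coordinates and deletes the others. A step of (2) therefore overwrites the retained coordinates of $\hat v^{j-1}$ by the centre, and then projects. It acts on each factor separately, and the gap is the sum of the nonnegative gaps of the factors.

### B.1 A long loop that can be repeated

**Lemma 2.** *For large $N$ there are a polytope $K_1\subset\mathbb R\times\mathbb R^n\times\mathbb R^n$, with $0\in K_1$ and $\operatorname{diam}K_1\le1/2$, and vectors $s^-,s^+\in\mathbb R^n$, such that the following hold for $B^T(w,a,s)=(w,a)$.*

*a) From a suitable point of $K_1$, $L$ consecutive one-step loops with centre $(2\zeta,0)$ have gaps $o(H^2)$ and end with $s=s^-$.*

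*b) From any point with $s=s^\mp$, the loop with centre $(\pm2\zeta,0)$ has gap larger than $\delta_L$ at steps $1,\dots,n-1$. At step $n$ the gap is zero and $s=s^\pm$.*

*c) From any point with $s=s^\pm$, one step with centre $0$ has gap zero and leaves $s$ unchanged.*

*At the end of each of these loops, $\|c-B^Tv\|\le2\zeta$.*

*Proof. Step 1: velocities.* Let $Q_2=1$ and $Q_{j+1}=\beta_jQ_j+1$. By induction $Q_j\le t_j/2$, since this implies $Q_{j+1}\le(t_{j-1}+1)/2\le t_{j+1}/2$. Hence

$$Q_{j+1}-Q_j=1-(1-\beta_j)Q_j\in[1/6,1].$$

Put $\rho_2=\sqrt{11/12}$ and $\rho_j=\sqrt{Q_j-Q_{j-1}}$ for $j\ge3$. Label the standard basis of $\mathbb R^n$ as $e_2,\dots,e_{n+1}$. For $2\le j\le n$ define

$$d_j=\sum_{i=2}^j\rho_ie_i+\frac{e_{j+1}}{12\rho_{j+1}},\qquad u_2=d_2,\qquad u_j=d_j-\beta_{j-1}d_{j-1}\quad(j\ge3).$$

Then $0\le d_2\le d_3\le\cdots$ and $u_j\ge e_{j+1}/12$. Moreover $\langle d_j,d_l\rangle=Q_j$ for $l>j$, and $Q_j-\frac1{12}\le\|d_j\|^2\le Q_j-\frac1{24}$. Consequently, for $j,l\ge2$,

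$$\langle u_j,d_l\rangle=1\quad(l>j),\qquad \langle u_j,d_l\rangle\le\langle u_j,d_j\rangle\le\tfrac{23}{24}\quad(l\le j).\tag{5}$$

Let $\gamma=\|d_2\|^2\ge11/12$. Define $\theta_{-L},\dots,\theta_n$ by $\theta_0=1$ and

$$\theta_{l-1}-\theta_l=\frac{M^2}{\zeta^2}\pi_l,\qquad \pi_l=\begin{cases}47/48&l\ge2,\\5\gamma&l=1,\\9\gamma\theta_l&l\le0.\end{cases}$$

This sequence is decreasing, and $\theta_l=1+o(1)$ by (4). Complete the definitions with $d_1=u_1=2d_2$ and $d_j=u_j=3\theta_jd_2$ for $-L<j\le0$.

Put $\Delta_{jl}=\theta_j\pi_l-\langle u_j,d_l\rangle$. If $j,l\le0$, then $\Delta_{jl}=0$. In all other cases, for large $N$,

$$\Delta_{jl}\le-\tfrac1{50}\quad(l>j),\qquad\Delta_{jl}\ge\tfrac1{50}\quad(l\le j).\tag{6}$$

To check this, note that $\langle u_j,d_2\rangle\le2\gamma$ for $j\ge1$, and distinguish three cases.

- If $l\ge2$, use (5) for $j\ge2$, and $\langle u_j,d_l\rangle\ge2\gamma$ for $j\le1$.
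- If $l=1$, then $\langle u_j,d_1\rangle$ is at most $4\gamma$ for $j\ge1$ and equals $6\gamma\theta_j$ for $j\le0$.
- If $l\le0<j$, then $\langle u_j,d_l\rangle\le6\gamma\theta_l$.

*Step 2: points and normals.* Let $s_0=0$ and $s_l-s_{l-1}=d_l$ for $-L<l\le n$. Let $a_j=e_{j+1}/12$ for $1\le j<n$, and $a_j=0$ otherwise. Define

$$V_j=\big((2-\theta_j)\zeta,\,Ma_j,\,Ms_j\big)\quad(-L\le j\le n),\qquad \nu_j=(\theta_j\zeta,\,-Ma_j,\,-Mu_j)\quad(-L<j\le n).$$

For $i\ne j$,

$$M^{-2}\langle\nu_j,V_i-V_j\rangle=\|a_j\|^2+\begin{cases}\sum_{l=j+1}^i\Delta_{jl}&i>j,\\-\sum_{l=i+1}^j\Delta_{jl}&i<j.\end{cases}$$

This is nonpositive by (6), because $\|a_j\|^2\le1/144$ and $a_j=0$ for $j\le0$. For $1\le i<n$ we add the points

$$W_i=V_i+\tfrac1{20}(0,-e_{i+1},e_{i+1}).$$

Since $a_j\le u_j$, we have $\langle\nu_j,W_i-V_i\rangle\le0$. So $\langle\nu_j,P-V_j\rangle\le0$ for every $P$ in the set $\mathcal V$ of all the $V_i$ and $W_i$.

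*Step 3: the return path.* Let $S=s_n$. The inner products above give

$$\|S\|^2\asymp n^3,\qquad 0\le\langle u_j,S\rangle=O(n),\qquad\langle e_i,S\rangle=O(n).$$

Consider the affine isometric involution

$$\mathcal R(w,a,s)=(-w,\,a,\,s-\tau(s)S),\qquad\tau(s)=2\langle s,S\rangle/\|S\|^2-M.$$

In the last component it exchanges $s^-=0$ and $s^+=MS$. Let $K_1=\operatorname{conv}(\mathcal V\cup\mathcal R\mathcal V)$. Since $M\|s_j\|=O(\kappa^{3/2})+o(1)$, a small $\kappa$ puts $K_1$ in the ball of radius $1/4$.

Let $P=(w,a,s)\in\mathcal V$. From $s_i\le S$ and $S\ge0$ we get $\tau(s)\le M+O(n^{-2})$. Therefore, by (4),

$$\langle\nu_j,\mathcal RP-P\rangle=-2\theta_j\zeta w+M\tau(s)\langle u_j,S\rangle\le-(2-o(1))\zeta^2+O(nM^2+M/n)<0.$$

Hence $\nu_j\in N_{K_1}(V_j)$, which means that

$$P_{K_1}\big(2\zeta,\,0,\,M(s_j-u_j)\big)=V_j.\tag{7}$$

*Step 4: the loops.* We have $s_j-u_j=s_{j-1}$ for $j\le2$, and $s_j-u_j=s_{j-1}+\beta_{j-1}d_{j-1}$ for $j\ge3$. Recall that $\beta_1=0$. By (7), one-step loops started at $V_{-L}$ visit $V_{-L+1},\dots,V_0$, and a loop started with $s=0$ visits $V_1,\dots,V_n$.

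At $V_j$ the primal point is $z=(\theta_j\zeta,-Ma_j)$. If $1\le j<n$, testing with $W_j$ shows that the gap is at least $M/240>\delta_L$. Otherwise $a_j=0$ and the gap is $\zeta^2\theta_j(\theta_j-\theta_n)$, which is $o(H^2)$ and vanishes for $j=n$. This proves a) and one sign of b). The other sign follows by applying $\mathcal R$.

Finally, $0$ lies on the segment from $V_0$ to $\mathcal RV_n$. So $K_1$ contains $(0,0,s^-)$ and its image $(0,0,s^+)$, which proves c). ∎

### B.2 The oscillation

The second factor is the segment

$$K_2=\{t(\sigma,\sqrt{1-\sigma^2}):|t|\le1/4\},\qquad\sigma=16H.$$

Here $B^T$ retains the first coordinate $w\in[-4H,4H]$. For a centre $c\in[-3H,3H]$ we have three facts:

- the gap never exceeds $7H\cdot8H<\delta_N/2$;
- a one-step loop changes $w$ by at most $7\sigma^2H$, which is $o(H/N)$ by (4);
- after an $n$-step loop, $|w-c|\le1/n=o(H)$ by Lemma 1.

Assign labels $b_k=3$ for $k\le L$. After index $L$, repeat the pattern

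$$(-2,-3,2,3)\ \text{ for FISTA},\qquad(0,-2,-3,0,2,3)\ \text{ for ISTA}.$$

In the second factor the centre is $b_kH$, and we start from $w=-4H$ and $x_0=7H$. In the first factor the centre is $(\pm2\zeta,0)$ if $b_k=\pm3$ and $0$ otherwise. There we start from the dual point of Lemma 2 a) and $x_0=0$.

By Lemma 2 and the first fact, for $k\le N$ we have $n_k=n$ if $k\ge L$ and $|b_k|=3$, and $n_k=1$ otherwise. Hence

$$I(N)\ge(N/6-1)\,n\asymp N^{1+4q/3}.$$

We now follow the second factor, up to errors $o(H)$. There $x_k=7H$ for $k\le L$. A long loop gives $w=b_kH$ and $x_{k+1}=0$. A short loop keeps $w$ and gives $x_{k+1}=b_kH-w$. Put $p_k=y_k-c_k$. Since $\beta_k=1-o(1)$ for $k>L$, the second component of $p_k/H$ is, up to $o(1)$:

| $b_k$ | $-3$ | $-2$ | $0$ | $2$ | $3$ |
|---|---|---|---|---|---|
| FISTA | $-7$ | $-5$ or $-3$ | $0$ | $3$ | $4$ or $7$ |
| ISTA | $-2$ | $-1$ | $0$ | $1$ | $2$ or $4$ |

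The table includes an extra index $*$, with $b_*=0$ and $c_*=p_*=0$ in all factors.

To construct $f$ we need numbers $\varphi_k$ such that

$$\Lambda(k,i)=\varphi_i-\varphi_k-\langle p_k,c_i-c_k\rangle\ge0\qquad\text{for all }k,i\in\{*,0,\dots,N\}.$$

In each row of the table, the entries increase by at least $1$ from one column to the next. Let $h$ be piecewise linear with $h(0)=0$. Between consecutive labels, take its slope halfway between the largest entry of the left column and the smallest of the right one. Set $\varphi_k=H^2h(b_k)$.

If $b_i=b_k$, the centres agree and $\Lambda(k,i)=0$. If $b_i\ne b_k$, the numbers $\varphi$ and the second factor contribute at least $(\frac12-o(1))H^2$. In the first factor $\|p_k\|\le8\zeta$ and $\|c_i-c_k\|\le4\zeta$, which costs at most $0.08H^2$. Thus

$$\Lambda(k,i)=0\ \text{ if }b_i=b_k,\qquad\Lambda(k,i)\ge H^2/3\ \text{ otherwise}.\tag{8}$$

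### B.3 Accumulation of momentum

For FISTA only, we add a third factor with standard basis $e'_0,\dots,e'_N$, in which $B$ is the identity, $K_3=\{0\}$ and $x_0=0$. Its gap is zero and $x_{k+1}=c_k$. In this subsection all vectors refer to this factor, and $c_{-1}=0$.

Let $m_k=y_k-c_{k-1}$. We define the centres by $c_k=y_k-p_k$, where

$$p_k=\alpha_km_k-\zeta e'_k\quad\text{if }b_k=2\text{ and }k<N,\qquad p_N=m_N/2,$$

and $p_k=0$ otherwise. Call the indices of the first kind *kicks*. They are four steps apart. At the first kick $m_k=0$ and we put $\alpha_k=0$. At later kicks we put $\alpha_k=\zeta^2/(3\|m_k\|^2)$.

At a kick, the velocity $c_k-c_{k-1}=(1-\alpha_k)m_k+\zeta e'_k$ has norm at least $\zeta$. Between kicks it is only multiplied by the factors $\beta_k=1-o(1)$. Hence $\alpha_k\le1$, and all velocities are nonnegative. At a kick we also have

$$\|c_k-c_{k-1}\|^2\ge\|m_k\|^2+\zeta^2/3.$$

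There are at least $N/8-2$ kicks, and $\prod_{k=L}^N\beta_k$ is bounded away from zero. Therefore

$$\|m_N\|^2=\Omega(NH^2).\tag{9}$$

Increase $\varphi_N$ by $\|m_N\|^2/4$. We bound the change in $\Lambda(k,i)$ caused by this and by the new factor.

- If $p_k=0$, the change is nonnegative.
- If $k=N$ and $i\neq N$, it is nonnegative, because $c_N-c_i\ge m_N/2$.
- If $k$ is a kick and $i>k$, it is nonnegative. Indeed $\langle p_k,c_k-c_{k-1}\rangle\le-2\zeta^2/3$, and each later velocity is a nonnegative multiple of $c_k-c_{k-1}$ plus a vector orthogonal to $p_k$.
- If $k$ is a kick and $i<k$ or $i=*$, the change is $\alpha_k\langle m_k,c_k-c_i\rangle-\zeta^2\ge-\zeta^2$. If moreover $b_i=b_k$, then $i\le k-4$ is an earlier kick. In that case $c_k-c_i\ge3m_k$, and the change is nonnegative.

By (8), all the $\Lambda(k,i)$ remain nonnegative.

### B.4 The function $f$

We use smooth convex interpolation, as in [11]. Let $\alpha=0$ for FISTA and $\alpha=1/99$ for ISTA. For ISTA, $\|c_i-c_k\|^2\le37H^2$, and equal labels give equal centres. So in both cases $\Lambda(k,i)\ge\frac\alpha2\|c_i-c_k\|^2$. Define

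$$\varphi(c)=\max_k\Big\{\varphi_k+\langle p_k,c-c_k\rangle+\tfrac\alpha2\|c-c_k\|^2\Big\},\qquad f(x)=\min_c\Big\{\varphi(c)+\tfrac12\|x-c\|^2\Big\}.$$

The Moreau envelope $f$ has a 1-Lipschitz gradient and is $\alpha/(1+\alpha)$-strongly convex. The $k$-th piece of $\varphi$ is active at $c_k$, so $p_k\in\partial\varphi(c_k)$ and $\nabla f(y_k)=p_k$. By induction, the algorithm applied to this $f$ produces the prescribed centres and the run described above.

The index $*$ gives $f(0)=0$ and $\nabla f(0)=0$. Since $0\in K$, we have $\omega\ge0$. So $0$ minimizes $F$, with $\min F=0$ and $\|x_0\|=7H$. Also $\operatorname{diam}K\le1$.

For FISTA, the envelope of the $N$-th piece and (9) give

$$F(x_{N+1})\ge\varphi_N+\langle p_N,x_{N+1}-c_N\rangle-\tfrac12\|p_N\|^2=\tfrac18\|m_N\|^2+O(H^2)=\Omega(N^{1-2q}).$$

For the second bound in b), append a coordinate $\xi$ with dual factor $\{0\}$ and $\xi_0=1/2$, and add $\chi\xi^2/2$ to $f$, where $\chi=(N+3)^{-2}$. By induction, for $k\le N+1$ we have $0\le\xi_{k-1}-\xi_k\le k\chi/2$, and both $\xi_k$ and its extrapolation lie in

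$$[\,1/2-\chi k(k+3)/4,\ 1/2\,]\subset[1/4,1/2].$$

Thus $F(x_k)\ge\chi/32$ for $k\le N+1$, while $\|x_0\|\le1$.

Finally, replace $K$ by $K-v_0$ and $f$ by $f+\langle B^Tv_0,\cdot\rangle$. This leaves $F$, the primal iterates and the gaps unchanged, and makes the initial dual vector zero. ∎

## Appendix C. Proof of Theorem 4

Part b) follows from Theorems 1 and 2. For a), we consider the run with one inner step per loop and show that it passes every test. With $J$ as in Appendix A, this run iterates the map

$$c=x-\nabla f(x),\qquad v^+=P_K(Jv+Bc),\qquad x^+=c-B^Tv^+ .$$

By (3), $Bx^+-J(v^+-v)\in N_K(v^+)$.

Apply the map to two pairs $(x,v)$, and denote differences by a tilde. Monotonicity of $N_K$ gives

$$m:=\langle B\tilde x^+-J(\tilde v^+-\tilde v),\tilde v^+\rangle\ge0.$$

Using $\tilde c=\tilde x^++B^T\tilde v^+$, we find

$$2m=\|\tilde c\|^2+\|\tilde v\|_J^2-\|\tilde x^+\|^2-\|\tilde v^+\|^2-\|\tilde v^+-\tilde v\|_J^2.$$

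Since $\|\tilde c\|\le(1-\mu)\|\tilde x\|$, it follows that

$$\|\tilde x^+\|^2+\|\tilde v^+\|^2+2m+\mu\|\tilde x\|^2+\|B^T\tilde v\|^2\le\|\tilde x\|^2+\|\tilde v\|^2.\tag{10}$$

Let $x^*$ minimize $F$, and choose $v^*\in\partial\omega(Bx^*)$ with $\nabla f(x^*)+B^Tv^*=0$. Then $(x^*,v^*)$ is a fixed point. Put $r_k=v_k-v_{k-1}$ and

$$E_k^2=\|x_k-x^*\|^2+\|v_k-v^*\|^2,\qquad R_k^2=\|x_k-x_{k-1}\|^2+\|r_k\|^2,\qquad \ell_k=\langle Bx^*,v^*-v_k\rangle\ge0 .$$

First compare $(x_{k-1},v_{k-1})$ with the fixed point. In this case $m\ge\ell_k$, so (10) gives

$$E_k\le E_0\le\sqrt2,\qquad \sum_k\|x_k-x^*\|^2\le E_0^2/\mu,\qquad 2\ell_k\le E_{k-1}^2-E_k^2\le2E_0R_k .$$

In particular $R_k\le2E_0$. Next compare consecutive iterates. Then (10) shows that $R_k$ is nonincreasing and

$$\sum_{j\ge k}\big(\mu\|x_j-x_{j-1}\|^2+\|B^Tr_j\|^2\big)\le R_k^2.$$

Testing the normal vector at $v_j$ against $v_{j-1}$ yields

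$$\|r_j\|_J^2\le\langle x_j,B^Tr_j\rangle=\ell_{j-1}-\ell_j+\langle x_j-x^*,B^Tr_j\rangle .$$

By the Cauchy–Schwarz inequality, $\sum_{j>k}\|r_j\|_J^2\le E_0R_k(1+\mu^{-1/2})$. Since $\|r_j\|^2=\|r_j\|_J^2+\|B^Tr_j\|^2$, these bounds add up to

$$T_k:=\sum_{j\ge k}R_j^2\le R_k^2/\mu+R_k^2+E_0R_k(1+\mu^{-1/2})\le AR_k,\qquad A=9/\mu .$$

Thus $T_1\le A^2$ and $T_{k+1}\le T_k-T_k^2/A^2$, which imply $T_k\le A^2/k$. With $i=\lceil k/2\rceil$, monotonicity gives $(k-i+1)R_k^2\le T_i\le A^2/i$, so $R_k\le2A/k$. Finally, by (3),

$$G_{c_k}(v_{k+1})\le R_{k+1}\le\frac{18}{\mu(k+1)}\le\frac{C^2}{2(k+1)^{2q}}=\delta_k .\qquad∎$$
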